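# The storage capacity of magnitude-pruned Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network stores $d$ random binary patterns in the Hebbian weights between $n$ neurons. *Magnitude pruning* keeps only the largest weights, $K$ per neuron on average; we also round each survivor to its sign. Nonrigorous calculations have long predicted that such a network stores far more than $K$ patterns, although a network with randomly chosen synapses does not.

We prove this prediction and find the exact capacity for every $1<K\ll n$. It is
$$d_*=\frac{\log(n/K)}{\phi(K^{-1/2})},\qquad \phi(t)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t),$$
which is $(2+o(1))K\log(n/K)$ when $K\to\infty$. Below $d_*$, a polynomial-time algorithm turns an arbitrarily weak cue into a constant correlation with the stored pattern. Above $d_*$, no algorithm can. When $K\to\infty$, the network's own energy function attains this limit: at every load below $d_*$ it has retrieval states that persist for exponentially long times.

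## 1 Introduction

The usual way to make a trained neural network sparse is to delete its smallest weights [HPTD15]. It is hard to say how much of the training data such a network retains. The data choose which connections survive, so the wiring carries information and cannot be treated as an independent random graph.

Associative memory is the classical setting for this question. The fully connected Hopfield network [Hop82] stores a number of random patterns linear in its size [AGS85, New88]. If each neuron keeps $K$ synapses chosen at random, the predicted capacity is of order $K$ [DGZ87, WS91]. Chechik, Meilijson and Ruppin [CMR98] argued that keeping the *strongest* synapses is much more economical, and offered this as an explanation of synaptic pruning in the developing brain. Mimura, Kimoto and Okada [MKO03] calculated that the capacity per synapse should diverge like $\log(n/K)$.

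These calculations treat the error caused by pruning as independent Gaussian noise, following Sompolinsky [Som86]. In fact the error is a deterministic function of the stored patterns. To our knowledge the logarithmic gain has not been proved, and the best achievable constant has not been identified.

We settle both questions. Our results extend down to bounded degree, where no Gaussian approximation is available. For example, three one-bit synapses per neuron hold about $5.6\log n$ patterns.

### 1.1 Our results

**Definition 1.1 (Pruned Hopfield network).** Let $0<\theta\le d$ be an integer with the same parity as $d$.

1. Draw patterns $\xi^1,\dots,\xi^d$ independently and uniformly from $\{\pm1\}^n$, and form the Hebbian weights $S_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$.
2. Set $J_{ij}=\operatorname{sign}(S_{ij})\,\mathbf 1\{|S_{ij}|\ge\theta\}$ for $i\neq j$, and $J_{ii}=0$.

The *density* is $p=\Pr[J_{12}\ne0]$ and the *degree* is $K=np$.

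**Remark 1.2.** Throughout, $n\to\infty$ with
$$p\to0,\qquad K\to K_0\in(1,\infty],\qquad d/d_*\to\alpha\in(0,\infty),$$
and $\theta\le(1-\varepsilon_0)d$ for a constant $\varepsilon_0>0$. The last condition excludes networks that only connect nearly identical or nearly opposite neurons. We call $\alpha$ the *load*. When $K_0=\infty$, the degree may grow arbitrarily slowly.

The patterns are exchangeable, so we single out $\xi=\xi^1$. The *overlap* of $\sigma\in[-1,1]^n$ is $m(\sigma)=\langle\sigma,\xi\rangle/n$.

**Problem 1.3.** We consider two senses in which the network may store $\xi$.

1. **Recall.** A *$\delta$-cue* is a vector $y$ with $y_i=\xi_i$ with probability $\delta$ and $y_i=0$ otherwise, independently. A *decoder* maps $(J,y)$ to some $\hat u\in[-1,1]^n$. It may be randomized and may know the parameters. Can the overlap of $\hat u$ stay bounded away from zero as $\delta\to0$?
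2. **Retrieval states.** Does the Gibbs measure of the network have, at some temperature, a well at positive overlap with $\xi$?

Let $\tau=\mathbb E[J_{12}\xi_1\xi_2\mid J_{12}\ne0]$ be the bias of a surviving synapse toward $\xi$. Lemma 4.1 shows that $\lambda_n=\tau\sqrt K$ has a limit $\lambda\in(0,\infty)$, with $\lambda>1$ if $\alpha<1$ and $\lambda<1$ if $\alpha>1$. When $K\to\infty$ we have $\lambda^2=1/\alpha$.

**Recall algorithm.** Fix a length $\ell$. For each neuron $o$, sum $J_{oi_1}J_{i_1i_2}\cdots J_{i_{\ell-1}i_\ell}\,y_{i_\ell}$ over the self-avoiding walks of length $\ell$ from $o$. Rescale the sum and clip it to $[-1,1]$.

**Theorem 1.4 (Recall below capacity).** Suppose $\alpha<1$. For every $\delta>0$ there is a constant $\ell$ for which this polynomial-time decoder satisfies
$$\mathbb E\,m(\hat u)\ \ge\ \tfrac12\,(1-\lambda^{-2})-o(1).$$

**Theorem 1.5 (No recall above capacity).** Suppose $\alpha>1$. Then
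$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{\text{decoders}}\ \mathbb E\,m(\hat u)=0 .$$

The supremum includes decoders of unlimited running time. Thus $d_*$ is both the computational and the information-theoretic threshold for recall.

For growing degree, the ordinary Hopfield energy reaches the same threshold. For $\alpha<1$, let $q$ be the unique positive solution of $q=\mathbb E\tanh(q/\alpha+\sqrt{q/\alpha}\,Z)$, where $Z\sim\mathcal N(0,1)$.

**Theorem 1.6 (Retrieval states).** Suppose $K\to\infty$ and $\alpha<1$. Define a probability measure on $\{\pm1\}^n$ by
$$\nu(\sigma)\ \propto\ \exp\Big(\frac1{\sqrt{\alpha K}}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).$$
Fix $\eta\in(0,q/3)$ and let $\mathcal R=\{\sigma:|m(\sigma)-q|<\eta\}$. Then $\frac1n\log\nu(\mathcal R)\to0$ in probability. Moreover, for some $c>0$, with high probability
$$\nu\big(\operatorname{dist}(m(\sigma),\{0,q,-q\})\ge\eta\big)\le e^{-cn},$$
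and Glauber dynamics started from $\nu(\cdot\mid\mathcal R)$ stays in $\mathcal R$ for $e^{cn/3}$ steps.

Above capacity there are no such states at any temperature or degree.

**Corollary 1.7.** Suppose $\alpha>1$, and let $\nu_J$ be any probability measure on $\{\pm1\}^n$ that depends only on $J$. For every $\eta>0$ and every positive sequence $c_n\to0$, with high probability $\nu_J(|m(\sigma)|\ge\eta)<e^{-c_nn}$.

**Limits on other learning rules.** At a given accuracy, no learning rule can improve the order $K\log(n/K)$. Any symmetric $\{0,\pm1\}$ matrix of expected degree $K\ll n$ has entropy $H(J)\le(\frac12+o(1))nK\log(n/K)$. Independence of the patterns gives $\sum_\mu I(\xi^\mu;J)\le H(J)$. By the rate-distortion bound, recall at expected overlap $m$ requires $I(\xi^\mu;J)\ge n(\phi(m)-\delta\log2)$. Hence
$$d\,(\phi(m)-\delta\log2)\le(\tfrac12+o(1))K\log(n/K).$$
If the wiring is chosen independently of the patterns, the right side becomes $O(K)$. The logarithmic gain therefore comes from the positions of the synapses.

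### 1.2 Related work

**Diluted and quantized networks.** Rigorous capacity bounds are known when the wiring is independent of the patterns [BG92, KP93, LV15]. McEliece et al. [MPRV87] and Mazza [Maz97] study error-free storage with quantized weights in densely connected networks. Van Hemmen [vH87] introduced the Fourier analysis of nonlinear synapses.

**Predictions for pruning.** The closest works are the nonrigorous analyses [CMR98, MKO03, MO04]. In a related model with deterministic updates and synaptic delays, Miyoshi and Okada [MO04] find a logarithmic gain with constant $4/\pi$. In our setting the optimal constant is $2$, and it is attained at positive temperature. Knoblauch, Palm and Sommer [KPS10] emphasize that wiring can store information, in networks with sparse patterns.

**Random geometric graphs.** Our $J$ is a signed geometric graph on the hypercube. For Gaussian or spherical latent vectors, Li and Schramm [LS23] and Fernandez and Zhu [FZ26] estimate the whole Gram matrix with vanishing error. The sharper guarantee [FZ26] requires $K\gg\log n$ and $d\ll K\log(n/K)/\log n$. Mao and Zhang [MZ24] rule out vanishing error once $d\gtrsim K\log(n/K)$. These results neither locate a sharp threshold nor treat cued recall. From [LS23] we use two devices: splitting a threshold kernel into a linear part and a remainder, and contracting the degree-two vertices of a walk.

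**Other techniques.** Self-avoiding walk estimators [Mas14, HS17] and reductions to broadcasting on trees [MNS15] come from the stochastic block model, whose edges are independent given the labels. Our Gaussian comparison exchanges one sample at a time using a central limit theorem for linear forms, as in [HL23, MS22]. Our cut-norm estimates use decoupling and symmetrization in the manner of [RV07].

### 1.3 Directions for future research

1. *Retrieval states at bounded degree.* We prove Theorem 1.6 only for $K\to\infty$. We expect an analogue for each fixed $K>1$.
2. *Dynamics from a cue.* Theorem 1.6 starts the dynamics inside the well. We do not know whether Glauber dynamics finds the well from a weak cue at every load below $1$.

## 2 Technical overview

Collect the bits of neuron $i$ into $x_i=(\xi_i^1,\dots,\xi_i^d)$, so that $J_{ij}$ is a threshold function of $\langle x_i,x_j\rangle$. A binomial tail estimate gives $p\approx e^{-d\phi(\tau)}$. Each pattern thus sees a graph of degree $K$ whose edges have bias $\tau$. For independent edges the threshold would be $K\tau^2=1$, and solving for $d$ gives $d_*$. The proofs must account for the dependence between edges.

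**Contracting walks.** The variance of the decoder is a sum over pairs of walks. We integrate out every vertex that lies on only one walk. Two paths remain, and the edges within each path are independent. Cauchy–Schwarz then shows that only tree-shaped pairs contribute. This argument works at every degree.

**Impossibility at bounded degree.** We reveal all $d$ patterns outside a ball around a neuron. The missing synapses then exclude most candidates for the vectors inside the ball. We show that these exclusions do not bias any single pattern, which leaves a broadcasting problem on a tree.

**A Gaussian comparison.** For $K\to\infty$ we compare $A=J/\sqrt K$ with a matrix $G$, defined in Section 4.1. It keeps a part of $A$ of rank about $d$ and replaces the rest by independent Gaussians.

Fix $k\ge1$, $\beta>0$ and $\psi:\{\pm1\}\times\{\pm1\}^k\to[-1,1]$. For $\sigma=(\sigma^1,\dots,\sigma^k)\in(\{\pm1\}^n)^k$, write $\sigma_i=(\sigma_i^1,\dots,\sigma_i^k)$ and $\bar\psi(\sigma)=\frac1n\sum_i\psi(\xi_i,\sigma_i)$. For a Lipschitz function $\Phi:\mathbb R\to\mathbb R$, set
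$$F_\Phi(B)=\frac1n\log\sum_\sigma\exp\Big(\beta\sum_{b=1}^k\mathcal E_B(\sigma^b)+n\Phi(\bar\psi(\sigma))\Big),\qquad \mathcal E_B(v)=\sum_{i<j}B_{ij}v_iv_j .$$

**Proposition 2.1.** If $K\to\infty$, then $F_\Phi(A)-F_\Phi(G)\to0$ in probability.

To prove Theorem 1.6, we show that in the Gaussian model single patterns have strictly larger free energy than mixtures of patterns.

**From energies to all decoders.** Proposition 2.1 concerns particular functions of $J$, and a decoder might exploit structure that they miss. We rule this out by counting. Put $F_0=\log2+\lambda^2/4$.

**Proposition 2.2.** Suppose $K\to\infty$ and $\lambda<1$. For each $\eta>0$ there is $c>0$ such that, with high probability,
$$\sum_{\sigma\in\{\pm1\}^n}e^{\lambda\mathcal E_A(\sigma)}\le e^{n(F_0+o(1))},\qquad \max_{u\in[-1,1]^n}\ \sum_{\sigma:\langle\sigma,u\rangle\ge\eta n}e^{\lambda\mathcal E_A(\sigma)}\le e^{n(F_0-c)}.$$

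The pattern $\xi$ can account for at most a $1/d$ share of the entropy of $J$. This gives a lower bound on $H(\xi\mid J)$. The first inequality bounds the number of states whose energy is as high as that of $\xi$, and the two bounds match to leading order. So $J$ reveals essentially nothing about $\xi$ beyond its energy. By the second inequality, exponentially few of these states correlate with any one guess.

## 3 Preliminaries and notation

Logarithms are natural. "With high probability" means with probability $1-o(1)$, and $o_{\mathbb P}(1)$ denotes convergence to zero in probability. Constants $C,c>0$ do not depend on $n$. For matrices, $\|\cdot\|$ is the operator norm.

For $x,z\in\{\pm1\}^d$, let $xz$ be the coordinatewise product, let $S(z)=\sum_\mu z_\mu$, and write $z\sim x$ if $|\langle z,x\rangle|\ge\theta$. We often use that the vectors $x_ix_j$ are independent and uniform as $ij$ ranges over the edges of a forest.

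### Fourier analysis

Functions on $\{\pm1\}^d$ carry the $L^2$ norm $\|\cdot\|$ of the uniform measure. Let $\chi_T(z)=\prod_{\mu\in T}z_\mu$ and $\hat h(T)=\mathbb E[h\chi_T]$. Convolution satisfies $\mathbb E_z[h(xz)h'(zx')]=(h*h')(xx')$ and $\widehat{h*h'}=\hat h\hat h'$. Hence $\|h*h'\|\le\|\hat h\|_\infty\|h'\|$.

### Known results

**Fact 3.1 ([EKPS00]).** Put a uniform sign $s_o$ at the root of a finite tree. Let each child copy its parent with probability $(1+t)/2$, independently. If $\partial$ is the set of vertices at depth $\ell$, then $I(s_o;s_\partial)\le|\partial|t^{2\ell}$. By Pinsker's inequality, $(\mathbb E|\mathbb E[s_o\mid s_\partial]|)^2\le2|\partial|t^{2\ell}$.

Let $g_{ij}=g_{ji}$, for $i<j$, be independent standard Gaussians, and let $\mathcal E_{\rm SK}(\sigma)=n^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$.

**Fact 3.2 (Guerra's bound [Gue01]; [Tal11, §1.3]).** For i.i.d. sub-Gaussian fields $h_i$ independent of $g$, and any $r\ge0$,
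$$\frac1n\mathbb E\log\sum_\sigma e^{\lambda\mathcal E_{\rm SK}(\sigma)+\sum_ih_i\sigma_i}\le\log2+\mathbb E\log\cosh(\lambda\sqrt rZ+h_1)+\frac{\lambda^2}4(1-r)^2 .$$

**Fact 3.3 ([DAM17, LM19]).** Let $\lambda>1$ and
$$V(r)=\mathbb E\log\cosh(\lambda\sqrt rZ+\lambda^2r)-\lambda^2r/2-\lambda^2r^2/4 .$$
The equation $q=\mathbb E\tanh(\lambda\sqrt qZ+\lambda^2q)$ has a unique positive solution, and it is the unique maximizer of $V$ on $[0,\infty)$. Moreover, in probability,
$$\frac1n\log\sum_\sigma e^{\lambda\mathcal E_{\rm SK}(\sigma)+\lambda^2n\,m(\sigma)^2/2}\to F_0+V(q).$$

**Fact 3.4 (Symmetrization; cf. [MeZ03]).** Let $a_j$ be independent bounded random vectors and $\epsilon_j$ independent uniform signs. For $u$ ranging over a bounded set and any bounded function $c(u)$,
$$\mathbb E\sup_u\Big[\sum_j\big(|\langle a_j,u\rangle|-\mathbb E|\langle a_j,u\rangle|\big)-c(u)\Big]\le\mathbb E\sup_u\Big[2\sum_j\epsilon_j\langle a_j,u\rangle-c(u)\Big].$$

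*Proof.* Introducing an independent copy of the $a_j$ gives the bound with $|\langle a_j,u\rangle|$ on the right. Remove the absolute values one at a time: average over $\epsilon_j$ and use $|s|-|s'|\le|s-s'|$. ∎

## 4 Proofs of the main results

### 4.1 Expansion of the pruning rule

Define
$$f(z)=p^{-1/2}\operatorname{sign}(S(z))\,\mathbf 1\{|S(z)|\ge\theta\}.$$
Then $\|f\|=1$ and $A_{ij}=f(x_ix_j)/\sqrt n$. Let $\zeta$ be uniform on $\{z:S(z)\ge\theta\}$. By symmetry $\tau=\mathbb E\zeta_1$, and
$$a:=\hat f(\{\mu\})=\tau\sqrt p=\lambda_n/\sqrt n .$$

**Lemma 4.1.** We have $\theta^2/d\to\infty$, $S(\zeta)/\theta\to1$ in $L^2$, and $d\,\phi(\tau)=(1+o(1))\log(1/p)$.

*Proof.* Since $2^{-d}\le p\to0$, we have $d\to\infty$. The central limit theorem then forces $\theta^2/d\to\infty$. For $s\ge\theta$ in the support of $S$,
$$\frac{\Pr[S=s+2]}{\Pr[S=s]}=\frac{d-s}{d+s+2}\le1-\frac\theta d .$$
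So $(S(\zeta)-\theta)/2$ is dominated by a geometric variable of mean at most $d/\theta=o(\theta)$. This proves the second claim and gives $\tau d=(1+o(1))\theta$.

Chernoff's bound gives $p\le2e^{-d\phi(\theta/d)}$. Summing the Stirling bound $\Pr[S=s]\ge e^{-d\phi(s/d)}/\sqrt{2d}$ over the support points in $[\theta,\theta+\sqrt d]$ gives $p\ge c\,e^{-d\phi((\theta+\sqrt d)/d)}$. Both exponents are $(1+o(1))\,d\phi(\tau)$, which tends to infinity. ∎

Thus $\phi(K^{-1/2})/\phi(\tau)\to\alpha$. The function $\phi$ is strictly increasing and $\phi(t)\sim t^2/2$ at zero, so the claims about $\lambda$ in Section 1.1 follow. If $K_0<\infty$, then $\tau\to\tau_0\in(0,1)$. If $K_0=\infty$, then $\tau\to0$ and $d=O(np\log(1/p))=o(n)$.

**Lemma 4.2 (Short cycles are rare).**

(a) For fixed $c>0$, uniformly over $|\langle x,x'\rangle|\le(1-c)d$, we have $\Pr_z[z\sim x,\ z\sim x']=o(p)$.

(b) Given that a fixed path with at least two edges is present in $J$, its endpoints are adjacent with probability $o(1)$.

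*Proof.* Let $\tau_2=\mathbb E\zeta_1\zeta_2$. Since $d+d(d-1)\tau_2=\mathbb ES(\zeta)^2$, Lemma 4.1 gives $\tau_2=(1+o(1))\tau^2$. For every $v\in\{\pm1\}^d$,
$$\operatorname{Var}\langle\zeta,v\rangle=d(1-\tau_2)+(\tau_2-\tau^2)S(v)^2=o(\theta^2).$$
Given $z\sim x$, the vector $z$ has the law of $\pm\zeta x$. Therefore, uniformly in $x,x'$,
$$|\langle z,x'\rangle|=\theta\,\big(|\langle x,x'\rangle|/d+o_{\mathbb P}(1)\big).$$
This proves (a). For (b), the same formula shows that with high probability the first and the next-to-last vertex have inner product at most $(1-\varepsilon_0/2)d$ in absolute value. Now apply (a) to the last vertex. ∎

**Lemma 4.3 (Fourier coefficients).** We have $\|\hat f\|_\infty=a$ and $\|f*f\|=o(a)$. If $K\to\infty$, then also
$$\max_{2\le|T|\le d-1}|\hat f(T)|=o(a),\qquad \max_{T\ne\emptyset}|\widehat{f^2}(T)|=o(1).$$

*Proof.* As $f$ is odd, $\hat f(\emptyset)=0$. By symmetry assume $1\in T$. Put $T'=T\setminus\{1\}$ and $S'=S-z_1$. Averaging over $z_1$ gives
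$$\hat f(T)=\frac{\mathbb E[\chi_{T'}\mathbf 1\{|S'|=\theta-1\}]}{2\sqrt p},\qquad \widehat{f^2}(T)=\frac{\mathbb E[\chi_{T'}\operatorname{sign}(S')\mathbf 1\{|S'|=\theta-1\}]}{2p}.$$
Hence $|\widehat{f^2}(T)|\le a/\sqrt p=\tau$, and $|\hat f(T)|\le a|\kappa|$ where $\kappa=\mathbb E[\chi_{T'}\mid S'=\theta-1]$.

Suppose $K\to\infty$ and $1\le|T'|\le d-2$. On the slice $S'=\theta-1$, the product of all $d-1$ coordinates is constant. So we may complement $T'$ and assume $|T'|\le(d-1)/2$. Since $\theta/d\to0$, any fixed number of coordinates are asymptotically uniform on the slice. Thus, for any fixed $r$, we have $\kappa=o(1)$ when $|T'|\le r$.

If $|T'|>r$, pair $r$ coordinates in $T'$ with $r$ coordinates outside it. Swapping the first unequal pair preserves the slice and negates $\chi_{T'}$. So $|\kappa|$ is at most the probability that all pairs are equal, which is $2^{-r}+o(1)$. Letting $r\to\infty$ proves the displayed bounds.

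Finally, $\|f*f\|^2=\sum_T\hat f(T)^4$. If $K\to\infty$, this is at most $(d+1)a^4+o(a^2)=o(a^2)$. If $K$ is bounded, we use that it equals the expected product of $f$ around a 4-cycle. By Lemma 4.2(b), this is $p^{-2}\cdot o(p^3)=o(a^2)$. ∎

When $K\to\infty$, write $f=L+N$, where
$$L(z)=aS(z)+\hat f([d])\chi_{[d]}(z).$$
The parity term is kept because it is as large as $a$ when $d$ is odd. The Gaussian model is
$$G_{ij}=\big(L(x_ix_j)+g_{ij}\big)/\sqrt n\quad(i\ne j),\qquad G_{ii}=0,$$
with $g$ independent of the patterns.

We have $\|L\|^2\le(d+1)a^2\to0$. Consequently $\|N\|\to1$ and $\mathbb E|N^2-f^2|\to0$. Also $\mathbb E|f|^3=\sqrt{n/K}$, and $\mathbb E|L|^3=o(1)$ by Khintchine's inequality. So for some positive $\varepsilon=\varepsilon_n\to0$,
$$\|\hat N\|_\infty\le\varepsilon/\sqrt n,\qquad \max_{T\ne\emptyset}|\widehat{N^2}(T)|\le\varepsilon,\qquad \mathbb E|N|^3=o(\sqrt n).\tag{1}$$

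Let $\chi(z)=(z,\chi_{[d]}(z))\in\{\pm1\}^{d+1}$, and let $\Xi$ be the matrix with rows $\chi(x_i)$. The rows are independent, isotropic and sub-Gaussian, and $d=o(n)$. By [Ver18, Theorem 4.6.1],
$$\|\Xi\|=(1+o_{\mathbb P}(1))\sqrt n,\qquad \mathbb E\|\Xi\|^4=O(n^2).\tag{2}$$
Let $\pi$ be the last column of $\Xi$. For some $|\lambda_n'|\le\lambda_n$, uniformly over $\sigma\in\{\pm1\}^n$,
$$\mathcal E_G(\sigma)=\mathcal E_{\rm SK}(\sigma)+\frac{\lambda_n}{2n}\sum_\mu\langle\xi^\mu,\sigma\rangle^2+\frac{\lambda_n'}{2n}\langle\pi,\sigma\rangle^2+O(d).\tag{3}$$
Put $\mathbf m(\sigma)=\Xi^\top\sigma/n$, whose first coordinate is $m(\sigma)$. With high probability, every $\sigma$ satisfies
$$\|\mathbf m(\sigma)\|\le2,\qquad \mathcal E_G(\sigma)\le\mathcal E_{\rm SK}(\sigma)+\tfrac{\lambda n}2\|\mathbf m(\sigma)\|^2+o(n).\tag{4}$$

### 4.2 Recall by self-avoiding walks

*Proof of Theorem 1.4.* Fix a neuron $o$. Let $\gamma$ range over the $n_\ell=(n-1)\cdots(n-\ell)$ self-avoiding walks of length $\ell$ from $o$ in the complete graph. Write $e(\gamma)$ for the endpoint and $f_\gamma=\prod_{ij\in\gamma}f(x_ix_j)$, which is computable from $J$. Set
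$$u_o=\frac1{\delta\,n_\ell\,a^\ell}\sum_\gamma f_\gamma\,y_{e(\gamma)} .$$
The edges of a path are independent, so $\mathbb E[\xi_of_\gamma\xi_{e(\gamma)}]=a^\ell$ and $\mathbb E[\xi_ou_o]=1$.

To compute $\mathbb Eu_o^2$, group the pairs $(\gamma,\gamma')$ by their pattern of shared vertices. There are finitely many patterns. One with $s$ shared vertices besides $o$ has $(1+o(1))n^{2\ell-s}$ realizations. Its contribution is
$$(1+o(1))\,n^{-s}a^{-2\ell}\,\delta^{-\mathbf 1\{e(\gamma)=e(\gamma')\}}\;\mathbb E[PP'].\tag{5}$$
Here $P$ is the conditional expectation of $f_\gamma\xi_{e(\gamma)}$ given the vectors at $o$ and at the shared vertices, and $P'$ is defined likewise.

The shared vertices cut $\gamma$ into $s$ segments and a possibly empty tail. A segment of $r$ edges from $i$ to $j$ contributes the factor $f^{*r}(x_ix_j)$ to $P$. A tail of $r$ edges from $i$ contributes $a^r\xi_i$. By Lemma 4.3, for $r\ge2$,
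$$\|f^{*r}\|\le a^{r-2}\|f*f\|=o(a^{r-1}).$$
The contracted segments form a path, so their factors are independent. Hence $(\mathbb EP^2)^{1/2}\le a^{\ell-s}$, and this improves to $o(a^{\ell-s})$ if some segment has more than one edge. The same holds for $P'$. Since $na^2\to\lambda^2$, Cauchy–Schwarz shows that (5) is $o(1)$ unless all segments of both walks are single edges.

In the remaining case, the first $s$ edges of $\gamma$ and of $\gamma'$ are two paths from $o$ on the same vertex set.

- If the paths differ, one contains a chord of the other. By Lemma 4.2(b), both are present with probability $o(p^s)$. So $\mathbb E|PP'|=o(a^{2(\ell-s)})$, and (5) is again $o(1)$.
- If the paths coincide, then $\mathbb E[PP']=a^{2(\ell-s)}$. The endpoints of the walks agree only when $s=\ell$.

Therefore
$$\mathbb Eu_o^2\ \to\ \sum_{s=0}^{\ell-1}\lambda^{-2s}+\frac{\lambda^{-2\ell}}\delta .$$
Let $M=(1-\lambda^{-2})^{-1}$ and choose $\ell$ with $\lambda^{-2\ell}\le\delta$. The limit is then at most $2M$. Let $\hat u_o$ be $u_o/M$ clipped to $[-1,1]$. Since $(|t|-1)_+\le t^2/4$,
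$$\mathbb E[\xi_o\hat u_o]\ \ge\ \frac1M-\frac{\mathbb Eu_o^2}{4M^2}\ \ge\ \frac1{2M}-o(1).\qquad∎$$

### 4.3 Impossibility at bounded degree

*Proof of Theorem 1.5 when $K_0<\infty$.* Here $K_0\tau_0^2<1$. Fix a neuron $o$ and a depth $\ell\ge1$.

Let $\mathsf t$ be a tree of fixed shape on a subset of $[n]$, rooted at $o$, of depth at most $\ell$, with $e$ signed edges. Let $U$ be its vertices of depth less than $\ell$, and $\partial$ those of depth $\ell$. Let $E_{\mathsf t}$ be the event that the synapses touching $U$ are exactly the edges of $\mathsf t$, with the same signs. Different trees give disjoint events.

Until step 3, condition only on $J$ agreeing with $\mathsf t$ on the edges of $\mathsf t$. This has probability $(p/2)^e$. Then $x_o$ is uniform, and each child is its parent times the edge sign times an independent copy of $\zeta$. The vectors outside $\mathsf t$ remain independent and uniform.

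*Step 1: the other patterns do not help on the tree.* Let $Q$ be the broadcast law on $\mathsf t$ with edge correlations $\pm\tau_0$, according to the signs. Set $\Delta(\mathsf t)=\mathbb E_Q|\mathbb E_Q[s_o\mid s_\partial]|$, which does not depend on the signs.

Since $\tau_2\to\tau_0^2$, the restrictions of any two patterns to $\mathsf t$ are asymptotically independent with law $Q$. By Chebyshev's inequality, the empirical law of the $d$ restrictions converges to $Q$ in probability.

Group the patterns into classes by their restriction to $\partial$. Given $x_\partial$, the law of $x_U$ is invariant under permutations within each class. By exchangeability of the patterns,
$$\mathbb E\big|\mathbb E[\xi_o\mid x_\partial]\big|\le\frac1d\,\mathbb E\sum_{\text{classes }\mathcal C}\Big|\sum_{\mu\in\mathcal C}\xi_o^\mu\Big|\ \to\ \Delta(\mathsf t).\tag{6}$$

*Step 2: missing synapses do not help.* Let $x'_U$ be a conditionally independent copy of $x_U$ given $x_\partial$. Permuting the coordinates of the copy uniformly within classes preserves the joint law. Under such a permutation, $\langle x_i,x'_j\rangle$ has variance $O(d)$. It follows that for $i,j\in U$,
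$$\langle x_i,x_j'\rangle/d\ \to\ \mathbb E_Q\big[\mathbb E_Q[s_i\mid s_\partial]\,\mathbb E_Q[s_j\mid s_\partial]\big]$$
in probability. Also $\langle x_i,x_j\rangle/d\to\mathbb E_Qs_is_j$ for $i\ne j$. These limits lie in $(-1,1)$ because $Q$ has full support.

By Lemma 4.2(a) and inclusion–exclusion, a uniform $z$ is adjacent to some vector of $x_U$ with probability $(|U|+o_{\mathbb P}(1))p$. It is adjacent to some vector of $x_U$ or $x'_U$ with probability $(2|U|+o_{\mathbb P}(1))p$.

Let $W$ indicate that no neuron outside $\mathsf t$ is adjacent to $x_U$, and define $W'$ from $x'_U$ in the same way. With $w=e^{-K_0|U|}$, we obtain $\mathbb E[W\mid x_U,x'_U]\to w$ and $\mathbb E[WW'\mid x_U,x_U']\to w^2$ in probability. Hence
$$\mathbb E\Big[\big(\mathbb E[(W-w)\xi_o\mid x_{U^c}]\big)^2\Big]=\mathbb E[(W-w)(W'-w)\xi_o\xi_o']\to0.\tag{7}$$

*Step 3: summing over trees.* By Lemma 4.2(b), the tree has a chord with conditional probability $o(1)$. Removing the conditioning,
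$$\Pr[E_{\mathsf t}]=(p/2)^e(w+o(1)).\tag{8}$$
The erasures of the cue are independent of the patterns, and the cue vanishes on $U$ except with probability $\delta|U|$. When it vanishes and $E_{\mathsf t}$ holds, $(J,y)$ is a function of $x_{U^c}$ and the erasures. By (6) and (7), uniformly over decoders,
$$\mathbb E[\xi_o\hat u_o\mathbf 1_{E_{\mathsf t}}]\le\Pr[E_{\mathsf t}]\,\big(\Delta(\mathsf t)+\delta|U|+o(1)\big).$$

Sum (8) over the signs and labelings of a given shape. The limit is $K_0^ee^{-K_0|U|}/|\mathrm{Aut}(\mathsf t)|$, where automorphisms fix the root. This is the probability of that shape for the first $\ell$ generations of a Poisson$(K_0)$ Galton–Watson tree. These probabilities sum to one, so finitely many shapes carry all but an arbitrarily small mass. Fact 3.1 and Jensen's inequality give
$$\limsup_n\ \sup_{\text{decoders}}\mathbb E[\xi_o\hat u_o]\le\sqrt{2(K_0\tau_0^2)^\ell}+\delta\sum_{r<\ell}K_0^r .$$
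Let $\delta\to0$ and then $\ell\to\infty$. ∎

### 4.4 Controlling the nonlinear remainder

From here through the proof of Theorem 1.6, assume $K\to\infty$. Let $N_j(z)=N(x_jz)/\sqrt n$ and
$$\Gamma=\max_{v\in[-1,1]^n}\Big|\sum_{i\ne j}v_iv_j\langle N_i,N_j\rangle\Big| .$$
For every $v\in\mathbb R^n$,
$$\Big\|\sum_jv_jN_j\Big\|^2\le\frac{\|v\|_2^2}n+\Gamma\|v\|_\infty^2.\tag{9}$$
To measure the large local fields of a matrix $B$, define
$$\Theta_M(B)=\max_{v\in[-1,1]^n}\sum_i\big(|(Bv)_i|-M\big)_+=\max_{u,v\in[-1,1]^n}\big(u^\top Bv-M\|u\|_1\big).$$

**Lemma 4.4.** We have $\mathbb E\Gamma\to0$. If $B$ has zero diagonal and entries $N(x_ix_j)/\sqrt n$, then $\mathbb E\Theta_M(B)\le(40/M+o(1))n$.

*Proof.* Let $h=N*N$, so that $\langle N_i,N_j\rangle=h(x_ix_j)/n$. By (1), $\|\hat h\|_\infty\le\varepsilon^2/n$ and $\|h\|\le\varepsilon/\sqrt n$. Put $h_i(z)=h(x_iz)$. By duality and Fact 3.4,
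$$\mathbb E\max_{u\in[-1,1]^n}\Big\|\sum_iu_ih_i\Big\|=\mathbb E\sup_{\|\varphi\|\le1}\sum_i|\langle h_i,\varphi\rangle|\le n\|\hat h\|_\infty+2\sqrt n\|h\|\le\varepsilon^2+2\varepsilon .$$

A matrix with zero diagonal is four times the average of its $U\times U^c$ blocks over all $U\subseteq[n]$. Fix $U$ and condition on $x_U$. The columns $j\notin U$ are then independent, so Fact 3.4 gives
$$\mathbb E\max_{u\in[-1,1]^U}\sum_{j\notin U}\Big|\sum_{i\in U}u_ih(x_ix_j)\Big|\le n(\varepsilon^2+2\varepsilon)+2n^{3/2}\|h\| .$$
Thus $\mathbb E\Gamma\le4(\varepsilon^2+4\varepsilon)$.

Now let $a_j$ be the columns of the block $B_{U\times U^c}$. Let $\Gamma_U\le\Gamma$ be defined like $\Gamma$, using only indices in $U$. For $u\in[-1,1]^U$, (9) gives
$$\sum_{j\notin U}\mathbb E\big[|\langle a_j,u\rangle|\bigm|x_U\big]\le\sqrt n\|u\|_2+n\sqrt{\Gamma_U}\le\frac M2\|u\|_2^2+\frac n{2M}+n\sqrt{\Gamma_U}.$$
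Use $\|u\|_1\ge\|u\|_2^2$ and apply Fact 3.4 with $c(u)=\frac M2\|u\|_2^2$:
$$\mathbb E\Theta_M(B_{U\times U^c})\le\frac n{2M}+n\mathbb E\sqrt\Gamma+\frac2M\mathbb E\Big\|\sum_j\epsilon_ja_j\Big\|_2^2\le\Big(\frac5{2M}+o(1)\Big)n .$$
The claim follows because $\Theta_M$ is convex and $\Theta_M(4B)=4\Theta_{M/4}(B)$. ∎

The next lemma is a central limit theorem whose coefficients may depend arbitrarily on the patterns.

**Lemma 4.5.** Fix $\rho>0$. Let $W$ range over the functions $\mathbf 1\{z_1=s\}e^{\mathrm i\langle w,\chi(z)\rangle}$ with $s=\pm1$ and $\|w\|_2\le\rho$. Then, in probability,
$$\sup_W\ \sup_{v\in[-\rho,\rho]^n}\Big|\mathbb E_z\big[We^{\mathrm i\sum_jv_jN_j}\big]-e^{-\|v\|_2^2/2n}\,\mathbb E_zW\Big|\to0 .$$

*Proof.* Fix $\gamma\in(0,1)$. Round $v$ to a grid of mesh $\gamma$, and $w$ to a $\gamma$-net. When $\Gamma\le1$, (9) shows that this changes the expression by $O_\rho(\gamma)$. At most $e^{Cn}$ deterministic pairs $(W,v)$ remain, where $C=C(\gamma,\rho)$.

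Fix one pair, set $W_0=W$, and reveal $x_1,x_2,\dots$ in order. Call $j$ *good* if
$$|\mathbb E_z[W_{j-1}N_j]|\le\frac{\sqrt\varepsilon}n\quad\text{and}\quad\Big|\mathbb E_z\Big[W_{j-1}\Big(N_j^2-\frac{\|N\|^2}n\Big)\Big]\Big|\le\frac{\sqrt\varepsilon}n .$$
Put $W_j=W_{j-1}e^{\mathrm iv_jN_j}$ if $j$ is good, and $W_j=W_{j-1}$ otherwise.

The function $W_{j-1}$ is bounded by $1$ and independent of $x_j$. By Parseval and (1), both quantities above have mean square at most $\varepsilon^2/n^2$ over $x_j$. So $j$ is bad with conditional probability at most $2\varepsilon$. The probability of $\gamma^2n$ or more bad indices is at most $2^n(2\varepsilon)^{\gamma^2n}$. Since $\varepsilon\to0$, with high probability this happens for none of the $e^{Cn}$ pairs.

For good $j$, Taylor's theorem and (1) give, uniformly,
$$\mathbb E_zW_j=(1-v_j^2/2n)\,\mathbb E_zW_{j-1}+o(1/n).$$
Hence $\mathbb E_zW_n=\exp(-\sum_{j\text{ good}}v_j^2/2n)\,\mathbb E_zW+o(1)$. Restoring the bad indices changes the left side by at most $\rho\sqrt{\gamma^2+\Gamma}$, by (9). It changes the right side by at most $\rho^2\gamma^2$. Let $n\to\infty$ and then $\gamma\to0$. ∎

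### 4.5 Relating the pruned network and the Gaussian model

*Proof of Proposition 2.1.* By uniform approximation, we may assume that $\Phi'$ and $\Phi''$ are bounded.

Let $B^t$ agree with $G$ on the entries with $\min(i,j)\le t$, and with $A$ elsewhere. Thus $B^0=A$ and $B^n=G$. Each $B^t$ is a principal block of the matrix in Lemma 4.4 plus a matrix $B'$ with $\mathbb E\|B'\|^2\le C$. The last bound follows from (2) and the usual bound on Gaussian matrices.

Passing to a principal block does not increase $\Theta_M$. Also $\Theta_{2M}(B+B')\le\Theta_M(B)+\Theta_M(B')$ and $\Theta_M(B')\le n\|B'\|^2/4M$. So, uniformly in $t$,
$$\mathbb E\Theta_M(B^t)\le(C/M+o(1))n.\tag{10}$$

*Step 1: truncation.* Fix $B=B^t$. Let $\Psi(\sigma)$ be the exponent in $F_\Phi(B)$. Let $\Psi_i$ be the same expression with all terms involving neuron $i$ omitted from $\mathcal E_B$ and from $\bar\psi$. Write $\langle\cdot\rangle$ and $\langle\cdot\rangle_i$ for the corresponding Gibbs averages. The second does not depend on $x_i$ or on row $i$ of $B$. By Taylor's theorem,
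$$Y_i:=\Psi-\Psi_i=\sum_{j\ne i}v_j(\sigma)B_{ij}+c(\sigma,\xi_i)+O(1/n).\tag{11}$$
Here $v_j=\beta\langle\sigma_i,\sigma_j\rangle$, and $c$ is bounded and depends on $x_i$ only through $\xi_i$.

Let $Y_i^M$ be $Y_i$ clipped to $[-M,M]$. Put $\Delta_i=\log\langle e^{Y_i}\rangle_i$ and $\Delta_i^M=\log\langle e^{Y_i^M}\rangle_i$. Jensen's inequality gives
$$0\le\Delta_i-\log\langle e^{Y_i\wedge M}\rangle_i=-\log\langle e^{-(Y_i-M)_+}\rangle\le\langle(Y_i-M)_+\rangle,$$
$$0\le\Delta_i^M-\log\langle e^{Y_i\wedge M}\rangle_i\le\frac{\langle(-Y_i-M)_+e^{Y_i^M}\rangle_i}{\langle e^{Y_i^M}\rangle_i}\le\langle(-Y_i-M)_+\rangle_i .$$
The last step holds because $e^{Y_i^M}$ takes its minimum value wherever $Y_i<-M$.

Since $|Y_i|\le C+\beta\sum_b|(B\sigma^b)_i|$, the first errors sum over $i$ to at most $\beta k\,\Theta_{(M-C)/\beta k}(B)$. For the second errors, integrate over row $i$ first. Then (2), (9) and Lemma 4.4 give $\mathbb E\langle Y_i^2\rangle_i\le C$. So for large fixed $M$, uniformly in $t$,
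$$\sum_i\mathbb E|\Delta_i-\Delta_i^M|\le(C/M+o(1))n.\tag{12}$$

*Step 2: exchanging one row.* We claim that, uniformly in $t$,
$$\mathbb E\Delta_t^M(B^{t-1})-\mathbb E\Delta_t^M(B^t)\to0.\tag{13}$$
The two matrices differ only in row and column $t$, so they share the average $\langle\cdot\rangle_t$. Approximate the logarithm on $[e^{-M},e^M]$ by a polynomial. It then suffices to compare $\mathbb E\langle e^{Y_t^M}\rangle_t^r$ for each fixed $r$.

Write this power as an average over $r$ independent configurations. Condition on these configurations and on all randomness except $x_t$ and $(g_{tj})_j$. By (11), what remains is a function of $\xi_t$ and of $r$ linear forms in row $t$ with bounded coefficients. It is bounded and Lipschitz in the forms, with constants depending only on $r$ and $M$.

For bounded $v$ with $v_t=0$, we have $\sum_jv_jL(x_jx_t)/\sqrt n=\langle w,\chi(x_t)\rangle$, where $\|w\|_2\le\lambda_n\|\Xi\|\|v\|_2/n$. This is bounded with high probability. Let $W$ be the function in Lemma 4.5 with this $w$. The conditional expectation of $\mathbf 1\{\xi_t=s\}\exp(\mathrm i\sum_jv_jB_{tj})$ equals
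$$e^{-\sum_{j<t}v_j^2/2n}\,\mathbb E_z\big[We^{\mathrm i\sum_{j>t}v_jN_j}\big]\ \text{ for }B^{t-1},\qquad e^{-\|v\|_2^2/2n}\,\mathbb E_zW\ \text{ for }B^t .$$
By Lemma 4.5, these differ by $o_{\mathbb P}(1)$, uniformly in $t$ and in bounded $v$. So the two joint laws of $\xi_t$ and the $r$ forms have asymptotically equal characteristic functions. By (2) and (9), their second moments are uniformly bounded with high probability. Tightness and Lévy's continuity theorem show that their bounded-Lipschitz distance is uniformly $o_{\mathbb P}(1)$. This proves (13).

*Step 3: summing over rows.* Neurons $t,\dots,n$ are exchangeable in $B^{t-1}$, and neurons $1,\dots,t$ are exchangeable in $B^t$. Fix $\gamma>0$. For $\gamma n\le t\le(1-\gamma)n$, (12) and (13) therefore give
$$n\,|\mathbb EF_\Phi(B^{t-1})-\mathbb EF_\Phi(B^t)|\le C/(M\gamma)+o(1).$$
If two matrices $B,B'$ differ only in $s$ rows and the matching columns, then for any $M'>0$,
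$$n|F_\Phi(B)-F_\Phi(B')|\le C\big(M's+\Theta_{M'}(B)+\Theta_{M'}(B')\big).$$
Apply this to the two remaining ranges of $t$, using (10) with $M'=\gamma^{-1/2}$. Altogether,
$$|\mathbb EF_\Phi(A)-\mathbb EF_\Phi(G)|\le C\sqrt\gamma+C/(M\gamma)+o(1).$$
Let $n\to\infty$, then $M\to\infty$, then $\gamma\to0$.

*Step 4: concentration.* For $B\in\{A,G\}$, reveal the independent blocks $(x_i,(g_{ij})_{j>i})$ in order. Let $\mathbb E_i$ denote expectation given the first $i$ blocks. As $nF_\Phi(B)-\Delta_i$ does not depend on block $i$, the $i$th martingale increment of $nF_\Phi(B)$ is $(\mathbb E_i-\mathbb E_{i-1})\Delta_i$. Splitting off $\Delta_i^M$ and using (12),
$$\mathbb E|F_\Phi(B)-\mathbb EF_\Phi(B)|\le2M/\sqrt n+C/M+o(1).$$
Since $M$ is arbitrary, the proposition follows. ∎

For $D\subseteq[-1,1]$, let $F(B;D)$ be the free energy with $\Phi=0$ and the sum restricted to $\bar\psi(\sigma)\in D$. Let $D^\gamma$ be the $\gamma$-neighborhood of $D$.

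**Corollary 4.6.** For fixed $D$ and $\gamma>0$, with high probability
$$F(A;D)\le\max\{F(G;D^\gamma),0\}+\gamma.$$
The same holds with $A$ and $G$ exchanged.

*Proof.* With high probability $\|G\|$ is bounded. So, by Proposition 2.1, both unrestricted free energies are at most a constant $C$. Now apply Proposition 2.1 with $\Phi=-(C/\gamma)\operatorname{dist}(\cdot,D)$. ∎

### 4.6 Impossibility at growing degree

*Proof of Proposition 2.2.* We first work with $G$, conditioning on patterns for which (2) and (4) hold. Fix $s\in(\lambda^2,1)$. For uniform $\sigma$ and a standard Gaussian vector $\omega\in\mathbb R^{d+1}$,
$$\mathbb E_\sigma e^{sn\|\mathbf m(\sigma)\|^2/2}=\mathbb E_\omega\mathbb E_\sigma e^{\sqrt{s/n}\,\langle\Xi\omega,\sigma\rangle}\le\mathbb E_\omega e^{s\|\Xi\omega\|^2/2n}\le\Big(1-\frac{s\|\Xi\|^2}n\Big)^{-(d+1)/2}=e^{o(n)}.$$
Also $\mathbb E_ge^{\lambda\mathcal E_{\rm SK}(\sigma)}\le e^{\lambda^2n/4}$. By (4) and Markov's inequality, for each fixed $\gamma\ge0$, with high probability
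$$\sum_{\sigma:\|\mathbf m(\sigma)\|^2\ge\gamma}e^{\lambda\mathcal E_G(\sigma)}\le\exp\Big(n\big(F_0-\tfrac{s-\lambda^2}2\gamma+o(1)\big)\Big).\tag{14}$$
Taking $\gamma=0$ and applying Proposition 2.1 proves the first claim.

Next give each pair $(\sigma,\sigma')$ the weight $e^{\lambda\mathcal E_G(\sigma)+\lambda\mathcal E_G(\sigma')}$, and let $R=\langle\sigma,\sigma'\rangle/n$. At most $4^ne^{-nR^2/2}$ pairs have a given value of $R$, and
$$\mathbb E_ge^{\lambda\mathcal E_{\rm SK}(\sigma)+\lambda\mathcal E_{\rm SK}(\sigma')}\le e^{\lambda^2n(1+R^2)/2}.$$
Fix $R_0>0$. With high probability, the pairs with $R\ge R_0$ and $\|\mathbf m(\sigma)\|^2,\|\mathbf m(\sigma')\|^2\le\gamma$ have total weight at most
$$\exp\Big(n\big(2F_0+\lambda^2\gamma-\tfrac{1-\lambda^2}2R_0^2+o(1)\big)\Big).$$
Choose $\gamma>0$ small, and bound the other pairs by (14). The pairs with $R\ge R_0$ then have total weight at most $e^{n(2F_0-c')}$ for some $c'>0$.

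Take $R_0=\eta^2/4$ and apply Corollary 4.6 with $k=2$ and $\bar\psi=R$. For $A$, the pairs with $R\ge\eta^2/2$ have total weight at most $e^{n(2F_0-c'')}$ with high probability, for some $c''>0$.

Finally, take any $u\in[-1,1]^n$, and let $Z_u$ be the sum in the second claim. If $Z_u>0$, draw $\sigma,\sigma'$ independently, in proportion to its terms. Then $\mathbb ER=\|\mathbb E\sigma\|_2^2/n\ge\eta^2$. As $R\le1$, we get $\Pr[R\ge\eta^2/2]\ge\eta^2/2$. Hence $Z_u^2\le(2/\eta^2)e^{n(2F_0-c'')}$, for all $u$ at once. ∎

*Proof of Theorem 1.5 when $K_0=\infty$.* We may assume that the decoder is deterministic. By subadditivity of entropy and Lemma 4.1,
$$H(J)\le(1+o(1))\frac{nK}2\log\frac1p=(1+o(1))\frac{nK}{2}\cdot\frac{d\tau^2}2=(1+o(1))\frac{\lambda^2}4nd .$$
The patterns are independent and exchangeable, so $I(\xi;J)\le H(J)/d$. The cue adds at most $\delta n\log2$ nats. With $h_0=\log2-\lambda^2/4>0$, this gives
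$$H(\xi\mid J,y)\ge n\,(h_0-\delta\log2-o(1)).\tag{15}$$

The terms $A_{ij}\xi_i\xi_j$ are pairwise independent, with mean $\lambda_n/n$ and variance at most $1/n$. So for a suitable sequence $\gamma_n\to0$, with high probability $\xi$ belongs to
$$\mathcal T=\{\sigma:\mathcal E_A(\sigma)\ge(\lambda/2-\gamma_n)n\}.$$
Fix $\eta>0$ and let $\mathcal T'=\{\sigma\in\mathcal T:\langle\sigma,\hat u\rangle\ge\eta n\}$. Let $\mathcal G$ be the event of Proposition 2.2. Both sets and the event $\mathcal G$ are determined by $(J,y)$. Since $F_0-\lambda^2/2=h_0$, on $\mathcal G$ we have
$$|\mathcal T|\le e^{n(h_0+o(1))},\qquad|\mathcal T'|\le e^{n(h_0-c+o(1))}.$$

Consider three cases: $\mathcal G$ holds and $\xi\in\mathcal T'$; $\mathcal G$ holds and $\xi\in\mathcal T\setminus\mathcal T'$; or neither. The last has probability $o(1)$. Conditioning on the case gives
$$H(\xi\mid J,y)\le\log3+n\big(h_0-c\Pr[m(\hat u)\ge\eta]+o(1)\big).$$
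Comparing with (15), we get $\mathbb E\,m(\hat u)\le\eta+\delta\log2/c+o(1)$, uniformly over decoders. The constant $c$ does not depend on $\delta$. Let $\delta\to0$ and then $\eta\to0$. ∎

### 4.7 Retrieval states

Now $\lambda=\alpha^{-1/2}>1$. Take $k=1$, $\beta=\lambda$ and $\bar\psi=m$, so that $\nu(\sigma)\propto e^{\lambda\mathcal E_A(\sigma)}$. Put $F_*=F_0+V(q)$.

**Lemma 4.7.** For every $\eta>0$ there is $c>0$ such that:

(a) $F(G;[-1,1])\le F_*+o_{\mathbb P}(1)$;

(b) $F(G;\{t:\operatorname{dist}(t,\{0,\pm q\})\ge\eta\})\le F_*-c$ with high probability;

(c) $F(G;\{t:|t-q|<\eta\})\ge F_*-o_{\mathbb P}(1)$.

*Proof.* For $w\in\mathbb R^{d+1}$ with $\|w\|\le2$, define
$$P(w)=\frac1n\log\sum_\sigma e^{\lambda\mathcal E_{\rm SK}(\sigma)+\lambda^2\langle\Xi w,\sigma\rangle}-\frac{\lambda^2}2\|w\|^2 .$$
This is $O(n^{-1/2})$-Lipschitz in $g$. It is $O(1/n)$-Lipschitz in each of the independent, uniformly sub-Gaussian variables $(\Xi w)_i$. Gaussian concentration and the sub-Gaussian form of Azuma's inequality give $\Pr[|P(w)-\mathbb EP(w)|>t]\le Ce^{-cnt^2}$.

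We have $\frac12\|\mathbf m\|^2=\langle\mathbf m,w\rangle-\frac12\|w\|^2+\frac12\|\mathbf m-w\|^2$. Every subset of the ball $\|w\|\le2$ contains a net of any fixed mesh with $e^{O(d)}=e^{o(n)}$ points. By (4) and a union bound over such a net,
$$F(G;D)\le\sup\{\mathbb EP(w):\|w\|\le2,\ w_1\in D\}+o_{\mathbb P}(1).\tag{16}$$

Apply Fact 3.2 with $r=\|w\|$. Writing $X=\langle w,\chi(z)\rangle^2$ and $U_r(t)=\mathbb E\log\cosh(\lambda\sqrt rZ+\lambda^2\sqrt t)$, we get
$$\mathbb EP(w)\le F_0+\mathbb E\,U_r(X)-\lambda^2r/2-\lambda^2r^2/4.\tag{17}$$

The function $U_r$ is strictly concave. To see this, let $b(h)=\mathbb E\tanh(\lambda\sqrt rZ+h)$. Then $U_r'(t)$ is a positive constant times $b(h)/h$ at $h=\lambda^2\sqrt t$. If $r>0$ and $\varphi$ is the density of $\lambda\sqrt rZ$, then for $h>0$,
$$b''(h)=\int_0^\infty\tanh''(s)\,[\varphi(s-h)-\varphi(s+h)]\,ds<0 .$$
For $r=0$ the same sign is immediate. Since $b(0)=0$, the ratio $b(h)/h$ is strictly decreasing.

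Now $\mathbb EX=r^2$. By Jensen's inequality, the right side of (17) is at most $F_0+V(r)\le F_*$. This proves (a).

For (b), consider any sequence of vectors $w$ along which the right side of (17) tends to $F_*$. Then $r\to q$. All moments of $X$ are uniformly bounded, so along a subsequence $X$ converges in law and in moments. The limit gives equality in Jensen's inequality, so it is constant. The coordinates of $\chi(z)$ are 4-wise independent, so
$$4w_1^2(r^2-w_1^2)\le4\sum_{\mu<\mu'}w_\mu^2w_{\mu'}^2=\operatorname{Var}X\to0 .$$
Thus $\operatorname{dist}(w_1,\{0,\pm q\})\to0$ along the subsequence. For the set in (b), the supremum in (16) therefore stays bounded away from $F_*$.

For (c), consider the one-pattern model of Fact 3.3, whose free energy tends to $F_*$. Repeat (16) and (17) with $w$ a multiple of the first basis vector. This bounds its free energy on $\{m\in D\}$ by $F_0+\sup_{t\in D}V(|t|)+o_{\mathbb P}(1)$. So the states with $||m|-q|\ge\eta$ are negligible. By the symmetry $\sigma\mapsto-\sigma$, the states with $|m-q|<\eta$ have free energy $F_*-o_{\mathbb P}(1)$.

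It remains to add the other terms of (3). Those for patterns $2,\dots,d$ are nonnegative. The vector $\pi$ is uniform and independent of $(\xi,g)$. So under the restricted one-pattern Gibbs measure, $\langle\pi,\sigma\rangle^2/n$ has expected average $1$. By Jensen's inequality, the parity term lowers the free energy by at most $o_{\mathbb P}(1)$. ∎

*Proof of Theorem 1.6.* Apply Lemma 4.7 with $\eta/2$, and then Corollary 4.6 with arbitrarily small $\gamma$. All three conclusions of the lemma hold for $A$ with parameter $\eta$. Dividing the restricted sums by the full sum gives the two statements about $\nu$.

With high probability $\nu(\mathcal R)\ge e^{-cn/3}$. The initial law then has density at most $e^{cn/3}$ with respect to $\nu$. As $\nu$ is stationary, so does the law at every later step. One step changes $m$ by at most $2/n$, and $\eta<q/3$. So the first state outside $\mathcal R$ satisfies $\operatorname{dist}(m,\{0,\pm q\})\ge\eta$. The probability of visiting such a state within $e^{cn/3}$ steps is at most $e^{cn/3}e^{cn/3}e^{-cn}=o(1)$. ∎

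*Proof of Corollary 1.7.* Fix $\delta>0$ and consider the following decoder. It draws $\lceil ne^{c_nn}\rceil$ samples from $\nu_J$, adds their negatives to the list, and outputs the listed state that maximizes $\langle\sigma,y\rangle$.

The list has size $e^{o(n)}$ and is independent of the erasures. By Hoeffding's inequality, with high probability $\langle\sigma,y\rangle/n=\delta\,m(\sigma)+o(1)$ for every listed $\sigma$. So the output has overlap at least $\max_{\text{list}}|m(\sigma)|-o_{\mathbb P}(1)$. Consequently,
$$\mathbb E\,m(\hat u)\ge\eta\,\Pr\big[\nu_J(|m|\ge\eta)\ge e^{-c_nn}\big]-o(1).$$
This holds for every $\delta>0$, so Theorem 1.5 forces the probability to tend to zero. ∎

## References

- [AGS85] D. Amit, H. Gutfreund, H. Sompolinsky. Storing infinite numbers of patterns in a spin-glass model of neural networks. *Phys. Rev. Lett.* 55, 1985.
- [BG92] A. Bovier, V. Gayrard. Rigorous bounds on the storage capacity of the dilute Hopfield model. *J. Stat. Phys.* 69, 1992.
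- [CMR98] G. Chechik, I. Meilijson, E. Ruppin. Synaptic pruning in development: a computational account. *Neural Comput.* 10, 1998.
- [DAM17] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6, 2017.
- [DGZ87] B. Derrida, E. Gardner, A. Zippelius. An exactly solvable asymmetric neural network model. *Europhys. Lett.* 4, 1987.
- [EKPS00] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
- [FZ26] M. Fernandez V, Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
- [Gue01] F. Guerra. Sum rules for the free energy in the mean field spin glass model. *Fields Inst. Commun.* 30, 2001.
- [HL23] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory* 69, 2023.
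- [Hop82] J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.
- [HPTD15] S. Han, J. Pool, J. Tran, W. Dally. Learning both weights and connections for efficient neural networks. *NeurIPS*, 2015.
- [HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
- [KP93] J. Komlós, R. Paturi. Effect of connectivity in an associative memory model. *J. Comput. Syst. Sci.* 47, 1993.
- [KPS10] A. Knoblauch, G. Palm, F. Sommer. Memory capacities for synaptic and structural plasticity. *Neural Comput.* 22, 2010.
- [LM19] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields* 173, 2019.
- [LS23] S. Li, T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv, 2023.
- [LV15] M. Löwe, F. Vermet. Capacity of an associative memory model on random graph architectures. *Bernoulli* 21, 2015.
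- [Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- [Maz97] C. Mazza. On the storage capacity of nonlinear neural networks. *Neural Networks* 10, 1997.
- [MeZ03] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.
- [MKO03] K. Mimura, T. Kimoto, M. Okada. Synapse efficiency diverges due to synaptic pruning following overgrowth. *Phys. Rev. E* 68, 2003.
- [MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields* 162, 2015.
- [MO04] S. Miyoshi, M. Okada. Storage capacity diverges with synaptic efficiency in an associative memory model with synaptic delay and pruning. *IEEE Trans. Neural Netw.* 15, 2004.
- [MPRV87] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inf. Theory* 33, 1987.
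- [MS22] A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.
- [MZ24] C. Mao, S. Zhang. Impossibility of latent inner product recovery via rate distortion. *Allerton*, 2024.
- [New88] C. Newman. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks* 1, 1988.
- [RV07] M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54, 2007.
- [Som86] H. Sompolinsky. Neural networks with nonlinear synapses and a static noise. *Phys. Rev. A* 34, 1986.
- [Tal11] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [vH87] J. L. van Hemmen. Nonlinear neural networks near saturation. *Phys. Rev. A* 36, 1987.
- [WS91] T. Watkin, D. Sherrington. A neural network with low symmetric connectivity. *Europhys. Lett.* 14, 1991.
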